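# Estimation and Simultaneous Inference for Predictability with High Dimensional Bubbles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a sparse predictive regression can be estimated and tested when its predictors may be explosive. The model is Gaussian. The predictors are AR(1) processes with serially independent innovations and arbitrary real roots of modulus at most $\bar\rho\ge1$. The regression error is a martingale difference whose covariance with the innovations $h$ periods ahead is $O(\kappa^h)$. If $\bar\rho>1$ and $\kappa\bar\rho\ge1$, no consistent estimator exists, even in a submodel with two predictors and identified coefficients. If $\kappa\bar\rho<1$, put $\gamma=\frac12\{1-\log\bar\rho/\log(1/\kappa)\}$. For fixed $\bar\rho>1$, polynomial dimension $p\ge n$, and coefficients and innovation precision matrix of sparsity $s$ polynomially below $n^{2\gamma/(1+2\gamma)}$, the minimax estimation rate is $(s\log p/n)^\gamma$. The minimax sup-norm separation for testing a large group of coefficients, given many controls, is $(\log p/n)^\gamma$. LASSO-based procedures attain both rates without knowledge of the roots. Under the same conditions, a maximum test has asymptotically exact size uniformly over the roots.

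**Key words:** Explosive Roots, Feedback, Minimax Rate, Maximum Test

**JEL code:** C12, C22, C55

> "Speculators may do no harm as bubbles on a steady stream of enterprise."
>
> — Keynes, J. M. *The General Theory of Employment, Interest and Money* (1936), Chapter 12.

## 1 Introduction

Large macroeconomic and financial databases mix series that revert to a mean, series that wander, and series that grow explosively. Phillips (2014) called for predictability tests that remain valid with many regressors of unknown persistence. Mei (2024) proposed a maximum test for more regressors than observations, each either stationary or local to unity, and named bubbles as an unresolved case.

This paper studies that case in the regression

$$y_t=x_{t-1}^\top\beta^*+u_t,\qquad x_{j,t}=\rho_jx_{j,t-1}+e_{j,t},\qquad t=1,\dots,n, \tag{1}$$

where $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries and the roots are arbitrary points of $[-\bar\rho,\bar\rho]$. We want to estimate $\beta^*$ and to test

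$$\mathbb H_0:\ \beta_j^*=\beta_{0,j}\ \text{ for all } j\in\mathcal I \tag{2}$$

for a possibly large set $\mathcal I$. The shocks are Gaussian, and $e_t$ is serially independent.

The usual requirement that $u_t$ be a martingale difference sequence (m.d.s.) restricts its relation with past innovations. It allows $u_t$ to carry news about future innovations, as an asset return would. We call this *feedback*, and suppose that it decays like $\kappa^h$ at horizon $h$. What can be learned turns out to depend on the product $\kappa\bar\rho$. We obtain three results.

First, if $\bar\rho>1$ and $\kappa\bar\rho\ge1$, consistent estimation is impossible (Theorem 1). The example has two independent predictors, and different coefficients generate mutually singular laws. Yet even an infinite sample does not reveal the coefficient. With many predictors, no test can tell which of two large groups does the predicting.

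Second, if $\kappa\bar\rho<1$, the exponent $1/2$ of sparse regression is replaced by

$$\gamma=\gamma(\bar\rho),\qquad\text{where}\quad \gamma(\rho)=\frac12\Big(1-\frac{\log(1\vee|\rho|)}{\log(1/\kappa)}\Big). \tag{3}$$

For fixed $\bar\rho>1$, and under the dimension and sparsity conditions of Section 2.1, the minimax rates are $(s\log p/n)^\gamma$ for estimation and $(\log p/n)^\gamma$ for testing a large group given many controls. The lower and upper bounds agree up to constants (Theorems 2 and 3).

Third, under the same conditions, we construct simultaneous confidence intervals with asymptotically exact coverage, uniformly over the roots (Theorem 4). Their length is of order $\sqrt{\log p/n}$ for each predictor with $|\rho_j|\le1+(\log p)^{-3}$, even when other predictors are purely explosive. If $\bar\rho\to1$, the admissible sparsity is almost $\sqrt n$, compared with $n^{1/8}$ in Mei (2024).

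**Literature review.** Mei and Shi (2024), Gao et al. (2024), and Mei (2024) develop LASSO estimation and inference for $p\gg n$ with stationary and (local) unit root regressors. Chen et al. (2026) add cointegration. These papers allow more general innovations than we do, but their roots are at most $1+O(1/n)$. In fixed dimension, the IVX method of Phillips and Magdalinos (2009) covers mildly explosive regressors (Phillips and Lee, 2016), and Magdalinos and Petrova (2022) treat a scalar regressor with an unrestricted root.

The closest work concerns repeated explosive roots, whose degeneracy goes back to Anderson (1959). Nielsen (2008) showed that they make least squares inconsistent in a vector autoregression; see also Sarkar and Rakhlin (2019). Phillips and Magdalinos (2013) traced this to a forward-looking component of the regressors, and restored consistency with instruments taken from the future. We borrow both the forward representation and the idea of future instruments. Those results concern particular estimators in fixed dimension. To our knowledge, the lower bounds over all procedures, the threshold $\kappa\bar\rho=1$, and the exponent (3) are new. That identification need not imply consistent estimability is known in other models (Gabrielsen, 1978).

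Our procedure uses several established tools: long differences (Griliches and Hausman, 1986; Han et al., 2011), low rank approximation of Hankel matrices (Cadzow, 1988), the desparsified LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), and the maximum test (Zhang and Cheng, 2017).

**Layout.** Section 2 gives the model and the lower bounds. Section 3 gives the procedure and its guarantees. Section 4 concludes. The Appendix contains all proofs.

**Notations.** We write $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The operator, Frobenius, and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The $j$th coordinate vector is $\iota_j$. Throughout, $L=\log p$ and $a_n=\sqrt{L/n}$.

## 2 Limits of Inference with Bubbles

### 2.1 Predictive Regression

Let $x_0=0$. Take $C_0\ge1$, $\bar\rho\ge1$, and $\kappa\in(0,1]$.

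**Assumption 1.** *The process $(u_t,e_t)_{t\in\mathbb Z}$ is centered, stationary, and Gaussian. The vectors $e_t$ are i.i.d. $\mathcal N(0,\Omega)$. The error $u_t$ is independent of $\{(u_r,e_r):r<t\}$. Its variance $\sigma^2$ and the eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$.*

**Assumption 2.** *$\|\mathrm{Cov}(e_{t+h},u_t)\|_2\le C_0\kappa^h$ for all $h\ge0$.*

**Assumption 3.** *$\rho_j\in[-\bar\rho,\bar\rho]$ for all $j$.*

**Assumption 4.** *$\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le C_0$. Each column of $\Theta=\Omega^{-1}$ satisfies $\|\Theta_j\|_0\le s$ and $\|\Theta_j\|_1\le C_0$.*

Let $\mathcal P$ be the set of models satisfying Assumptions 1–4. Roots may coincide and may depend on $n$ in any way. All theorems except Theorem 1 also use the following condition.

**Assumption 5.** *$\kappa\bar\rho<1$, $\ n\le p\le n^\nu$, and $2\le s\le n^{2\gamma/(1+2\gamma)-\xi}$. The positive constants $C_0,\kappa,\nu,\xi$ are fixed, while $\bar\rho$ may depend on $n$.*

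*Remark 1.* Feedback arises when innovations are partly announced in advance. Let $\zeta_{h,t}$ be independent Gaussian news, released at date $t$ about date $t+h$, and let $e_t=\sum_{h\ge0}\zeta_{h,t-h}$. The discounted news $u_t=\sum_{h\ge0}\kappa^ha^\top\zeta_{h,t}$ is then an m.d.s. with feedback of order $\kappa^h$, and $e_t$ is i.i.d. In this interpretation $\kappa$ is a discount factor, and $\kappa\bar\rho=1$ corresponds to the growth rate of a rational bubble.

### 2.2 Impossibility under Slowly Decaying Feedback

Let every root equal $\rho>1$, and let $\Omega=I_p$. With $Z=\sum_{k\ge1}\rho^{-k}e_k$,

$$x_{t-1}=\rho^{t-1}Z-\sum_{h\ge0}\rho^{-h-1}e_{t+h}.$$

Take $\bar h\in\{1,2,\dots,\infty\}$ and a coefficient $\beta$ with $\|\beta\|_2=r\le(\rho-1)/2$. Define

$$u_t=\sum_{0\le h<\bar h}\rho^{-h-1}\beta^\top e_{t+h}+\eta_t. \tag{4}$$

Here $\eta_t$ is centered, stationary, Gaussian, and independent of $e$, with spectral density

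$$1-r^2\Big|\sum_{0\le h<\bar h}\rho^{-h-1}\mathrm e^{\mathrm ih\omega}\Big|^2\ \ge\ \frac34. \tag{5}$$

We normalize spectral densities so that standard white noise has density one. By (5), $u_t$ is standard white noise. It is uncorrelated with past $e$, so it is independent of the whole past of $(u,e)$. Substitution in (1) gives

$$y_t=\rho^{t-1}\beta^\top Z+\eta_t-\sum_{h\ge\bar h}\rho^{-h-1}\beta^\top e_{t+h}. \tag{6}$$

If $\bar h=\infty$, the direction of $\beta$ enters the data only through the single number $\beta^\top Z$. The data reveal this number with exponential precision, but one number does not determine a direction.

**Theorem 1.** *Suppose that $\bar\rho>1$, $\kappa\bar\rho\ge1$, and $p,s\ge2$. Let $r=1\wedge\frac{\bar\rho-1}{2}$.*

*(a) There is a family $\{P_\beta\}\subset\mathcal P$, indexed by the circle of radius $r$ in the first two coordinates, with the following properties. The laws of the infinite sample $(y_t,x_t)_{t\ge1}$ are pairwise mutually singular. Every estimator based on that sample satisfies*

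$$\int P_\beta\big(\|\widehat\beta-\beta\|_2\ge r/2\big)\,\mathrm d\beta\ge\frac13,$$

*where $\mathrm d\beta$ is the uniform distribution on the circle. In particular, no sequence of estimators is consistent at every point of the family.*

*(b) Suppose that $K=\lfloor(|\mathcal I|\wedge|\mathcal I^c|)/2\rfloor\ge2$. For every $n$, a test of $\beta^*_{\mathcal I}=0$ with size $\alpha$ over $\mathcal P$ has power at most*

$$\alpha+8/\log K+K^{-1/4}$$

*at some model in $\mathcal P$ with $\|\beta^*_{\mathcal I}\|_\infty\ge r/\sqrt2$.*

*Remark 2.* In this family $(u_t,\beta^\top e_t)$ has a rational, positive definite spectral density, so it is geometrically mixing. For fixed $\bar\rho$ the shocks therefore satisfy Assumptions 1–3 of Mei (2024). The failure comes from admitting an explosive root.

### 2.3 Lower Bounds under Fast Decaying Feedback

When $\kappa\bar\rho<1$, Assumption 2 forces $\bar h$ to be finite. The last sum in (6) is then informative about $\beta$, but it is small.

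**Theorem 2.** *Suppose that Assumption 5 holds and $\bar\rho>1$ is fixed.*

*(a) There is $c>0$ such that, for all large $n$,*

$$\inf_{\widehat\beta}\ \sup_{P\in\mathcal P}P\Big(\|\widehat\beta-\beta^*\|_2\ge c\,(sL/n)^\gamma\Big)\ge\frac12.$$

*(b) Let $|\mathcal I|\wedge|\mathcal I^c|\ge n^\xi$. For every $\alpha'>0$ there is $c>0$ such that, for all large $n$, a test of $\beta_{\mathcal I}^*=0$ with size $\alpha$ over $\mathcal P$ has power at most $\alpha+\alpha'$ at some model in $\mathcal P$ with $\|\beta^*_{\mathcal I}\|_\infty\ge c\,(L/n)^\gamma$.*

## 3 Simultaneous Inference

### 3.1 Long Differences and Bubble Removal

One identity covers all roots.

**Lemma 1.** *Let $h\ge2$ be even, and let $\sum_{\ell\in\mathbb Z}\psi_\ell z^\ell$ be the expansion of $\psi(z)=(1-z^h)/(1-\rho_jz)$ on the unit circle. Put $z^{(h)}_{j,t}=\sum_\ell\psi_\ell e_{j,t-\ell}$. For some random variable $c_{j,h}$,*

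$$x_{j,t}-x_{j,t-h}=z^{(h)}_{j,t}+c_{j,h}\,\rho_j^{t-h},\qquad t\ge h.$$

*Moreover, $\sup_{|z|=1}|\psi(z)|\le h$, $\ \sup_\ell|\psi_\ell|\le1$, and $\psi_0=(1\vee|\rho_j|)^{-h}$.*

For an even $m\ge2$ and an integer $M\ge1$, let $\mathcal H=\{m,m+2,\dots,m+2M-2\}$ and $q=m+2M$. Define

$$\nabla a_t=a_t-\frac1M\sum_{h\in\mathcal H}a_{t-h},\qquad z_{j,t}=\frac1M\sum_{h\in\mathcal H}z^{(h)}_{j,t},\qquad D_j=\frac1M\sum_{h\in\mathcal H}(1\vee|\rho_j|)^{-h}.$$

Take a trial coefficient $b$ with $\|b\|_0\le s$, and put $\delta=\beta^*-b$ and $v_t=\nabla u_{t+1}$. Lemma 1 gives

$$w_t(b):=\nabla(y_{t+1}-x_t^\top b)=\delta^\top z_t+v_t+f_t, \tag{7}$$

where $f_t$ is a sum of at most $2s$ geometric sequences. With $D=\mathrm{diag}(D_j)$,

$$\mathbb E(e_tz_t^\top)=\Omega D,\qquad \|\mathbb E(e_tv_t)\|_2\le C_0\kappa^{m-1}. \tag{8}$$

Once $f_t$ is removed, a regression of $w_t(b)$ on the innovations $e_t$ estimates $D\delta$. A longer difference reduces the feedback bias $\kappa^m$, but it attenuates an explosive coefficient by $|\rho_j|^{-m}$. Balancing the two yields (3).

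The geometric sequences may be exponentially large, so we remove them by their rank. Let $N=\lfloor(n-q+1)/2\rfloor$, and let $\mathsf H(a)=(a_{q+i+k})_{0\le i,k<N}$ be the Hankel matrix of a series $a$. A geometric sequence has a Hankel matrix of rank at most one, so $\mathsf H(f)$ has rank at most $2s$. Subtract from $\mathsf H(w(b))$ its $2s$ leading singular components. Define $\widetilde w_t(b)$ as the average of the remaining matrix over the entries with $q+i+k=t$.

Sample moments use the inner product

$$\langle a,a'\rangle=N^{-2}\,\mathrm{tr}\{\mathsf H(a)^\top\mathsf H(a')\}=\sum_t\pi_ta_ta'_t,$$

with norm $\|\cdot\|_\pi$. The triangular weights $\pi_t$ sum to one, and satisfy $0\le\pi_t\le1/N$ and $|\pi_{t+1}-\pi_t|\le N^{-2}$ for all $t\in\mathbb Z$. Put $n_*=1/\sum_t\pi_t^2\in[N,2N]$.

### 3.2 The Maximum Test

Let $\widehat\rho_j$ and $\widehat e_{j,t}$ be the least squares coefficient and residuals of the $j$th autoregression. Define $\widehat D$ by substituting $\widehat\rho_j$ in $D$. Let

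$$\widehat\Omega=(\langle\widehat e_j,\widehat e_k\rangle)_{j,k},\qquad \widehat g(b)=(\langle\widehat e_j,\widetilde w(b)\rangle)_j,$$

and

$$\mathrm{Lasso}(g,\lambda)\in\arg\min_\theta\Big\{\tfrac12\theta^\top\widehat\Omega\theta-g^\top\theta+2\lambda\|\theta\|_1\Big\}.$$

Set it to zero if no minimizer exists. Write $m(\epsilon)$ for the smallest positive even integer with $\kappa^m\le\epsilon$.

**Algorithm 1** (inputs $s$, $\kappa$, $\epsilon$, $M$, and a constant $C_\lambda$).

**Step 1.** Using $(m(\sqrt s\,a_n),1)$ for $(m,M)$, compute $\mathrm{Lasso}(\widehat g(0),C_\lambda La_n)$. Keep its $s$ largest entries in absolute value, and multiply by $\widehat D^{-1}$. Call the result $b$.

**Step 2.** From now on use $(m(\epsilon),M)$. Compute $\widehat\theta=\mathrm{Lasso}(\widehat g(b),C_\lambda a_n)$ and $\widehat\beta=b+\widehat D^{-1}\widehat\theta$.

**Step 3.** Compute $\widehat\Theta_j=\mathrm{Lasso}(\iota_j,C_\lambda a_n)$ and

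$$\widetilde\theta_j=\widehat\theta_j+\widehat\Theta_j^\top\{\widehat g(b)-\widehat\Omega\widehat\theta\},\qquad\widetilde\beta_j=b_j+\widetilde\theta_j/\widehat D_j.$$

**Step 4.** Put $\widehat\Sigma_{jk}=\widehat\Theta_j^\top\widehat\Omega\widehat\Theta_k$ and $\mathrm{se}_j=\|\widetilde w(b)\|_\pi(\widehat\Sigma_{jj}/n_*)^{1/2}/\widehat D_j$.

**Step 5.** Let $\mathrm{cv}_{\mathcal I}(\alpha)$ be the $(1-\alpha)$ quantile of $\max_{j\in\mathcal I}|G_j|$. Given the data, $G$ is centered Gaussian with covariance equal to the correlation matrix of $\widehat\Sigma$. Report

$$\mathrm{CI}_j=[\widetilde\beta_j\pm\mathrm{cv}_{\mathcal I}(\alpha)\,\mathrm{se}_j],$$

and reject (2) if $\beta_{0,j}\notin\mathrm{CI}_j$ for some $j\in\mathcal I$.

The estimators require only singular value decompositions and convex quadratic programs. They do not use $\bar\rho$.

### 3.3 Theoretical Justifications

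We write $A\lesssim B$ if $A\le CB$ with probability tending to one uniformly over $\mathcal P$, simultaneously over all indices present. The constant $C$ depends only on the fixed constants.

**Theorem 3.** *Suppose that Assumptions 1–5 hold and $C_\lambda$ is a sufficiently large constant. Take $M=1$.*

*(a) With $\epsilon=\sqrt s\,a_n$, we have $\|\widehat\beta-\beta^*\|_2\lesssim(sL/n)^{\gamma}$.*

*(b) With $\epsilon=a_n$, we have $|\widetilde\beta_j-\beta_j^*|\lesssim(L/n)^{\gamma(\rho_j)}$ for all $j$.*

Part (a) matches Theorem 2(a). By part (b), for large $C$ the test that rejects when $\|\widetilde\beta_{\mathcal I}\|_\infty>C(L/n)^\gamma$ has vanishing size. Its power tends to one when $\|\beta^*_{\mathcal I}\|_\infty>2C(L/n)^\gamma$. This matches Theorem 2(b).

Exact size requires two further errors to be negligible: the feedback bias, and the effect of estimating $\rho_j$. A slightly longer difference handles the first. Averaging over several horizons handles the second.

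**Theorem 4.** *Suppose that Assumptions 1–5 hold and $C_\lambda$ is a sufficiently large constant. Take $\epsilon=a_n/L^2$ and $M=\lceil L^3\rceil$. For every $\alpha\in(0,1)$,*

$$\sup_{\mathcal I\ne\emptyset}\ \sup_{P\in\mathcal P}\Big|P\big(\beta_j^*\in\mathrm{CI}_j\text{ for all }j\in\mathcal I\big)-(1-\alpha)\Big|\to0.$$

*The lengths satisfy $|\mathrm{CI}_j|\lesssim L^5(L/n)^{\gamma(\rho_j)}$ for all $j$, and $|\mathrm{CI}_j|\lesssim\sqrt{L/n}$ whenever $|\rho_j|\le1+L^{-3}$.*

*Remark 3.* Optimality here is in the worst case over the roots. Our lower bounds use repeated roots, and they do not exclude faster rates when explosive roots are well separated. For a local unit root predictor, IVX-based intervals shrink faster than ours. Ours remain valid in the presence of bubbles.

## 4 Conclusion

In the Gaussian AR(1) predictive regression with explosive roots, the growth of the predictors competes with the decay of feedback. If $\kappa\bar\rho\ge1$, the m.d.s. condition does not suffice for consistent estimation. If $\kappa\bar\rho<1$, sparse estimation and simultaneous inference are possible, and the optimal exponent is (3).

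Our upper bounds use Gaussian shocks, serially independent innovations, and known bounds $s$ and $\kappa$. Serially correlated innovations and bubbles that collapse within the sample remain open.

## References

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics 30*, 676–687.

Cadzow, J. A. (1988). Signal enhancement: A composite property mapping algorithm. *IEEE Transactions on Acoustics, Speech, and Signal Processing 36*, 49–62.

Chen, H., C. Liao, Z. Mei, and Z. Shi (2026). Cointegrated regressors: Where folded concave penalties go beyond LASSO. arXiv:2610.14617.

Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields 162*, 47–70.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability 45*, 2309–2352.

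Gabrielsen, A. (1978). Consistency and identifiability. *Journal of Econometrics 8*, 261–263.

Gao, Z., J. H. Lee, Z. Mei, and Z. Shi (2024). LASSO inference for high dimensional predictive regressions. arXiv:2409.10030.

Griliches, Z. and J. A. Hausman (1986). Errors in variables in panel data. *Journal of Econometrics 31*, 93–118.

Han, C., P. C. B. Phillips, and D. Sul (2011). Uniform asymptotic normality in stationary and unit root autoregression. *Econometric Theory 27*, 1117–1151.

Han, T. S. and S. Verdú (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory 39*, 752–772.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Annals of Statistics 47*, 1663–1687.

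Magdalinos, T. and K. Petrova (2022). Uniform and distribution-free inference with general autoregressive processes. Working paper.

Mei, Z. (2024). Simultaneous inference for predictability with high dimensional mixed roots. Job market paper, The Chinese University of Hong Kong.

Mei, Z. and Z. Shi (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics 242*, 105809.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Discussion paper, Nuffield College.

Phillips, P. C. B. (2014). On confidence intervals for autoregressive roots and predictive regression. *Econometrica 82*, 1177–1195.

Phillips, P. C. B. and J. H. Lee (2016). Robust econometric inference with mixed integrated and mildly explosive regressors. *Journal of Econometrics 192*, 433–450.

Phillips, P. C. B. and T. Magdalinos (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.

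Phillips, P. C. B. and T. Magdalinos (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory 29*, 808–837.

Sarkar, T. and A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B 76*, 217–242.

Zhang, X. and G. Cheng (2017). Simultaneous inference for high-dimensional linear models. *Journal of the American Statistical Association 112*, 757–768.

# Appendix

## A Proofs for Section 2

### A.1 Preparatory Propositions

We use the models (4)–(6) with $\rho=\bar\rho$, an $s$-sparse $\beta$, and $r\le1\wedge\frac{\rho-1}2$. Assumptions 1, 3, and 4 hold by construction. Since

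$$\mathrm{Cov}(e_{t+h},u_t)=\rho^{-h-1}\beta\,\mathbf 1\{h<\bar h\},\qquad h\ge0,$$

Assumption 2 holds in each of the following cases:

- $\kappa\rho\ge1$ and $\bar h=\infty$. Here we put $\tau=0$.
- $\kappa\rho<1$, $\bar h<\infty$, and $r=(\kappa\rho)^{\bar h}$. Here we put $\tau=r\rho^{-\bar h}=\kappa^{\bar h}$, so that $r=\tau^{2\gamma}$.

Define

$$W=\frac{\sqrt{\rho^2-1}}{r}\,\beta^\top Z,\qquad Y_t=\eta_t-\sum_{h\ge\bar h}\rho^{-h-1}\beta^\top e_{t+h},\qquad Y=(Y_t)_{t=1}^n.$$

By (6), the sample is a function of $(e,W,Y)$, and this function is the same for all $\beta$ of norm $r$. It suffices to prove lower bounds for an observer of $(e,W,Y)$.

Let

$$\beta=r(a\cos\varphi+a'\sin\varphi), \tag{A.1}$$

where $a,a'$ are orthonormal, $\varphi$ is uniform on $[0,2\pi)$, and $(a,a')$, $\varphi$, $e$, $\eta$ are independent. Write $P_\eta$ for the law of $(\eta_t)_{t=1}^n$.

**Proposition A.1.** *The Kullback–Leibler divergence satisfies*

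$$\mathbb E\,\mathrm{KL}\big(P_{W,Y\mid e,a,a'}\,\big\|\,\mathcal N(0,1)\otimes P_\eta\big)\le I_0:=1+\frac{n\tau^2}{\rho^2-1}.$$

*Proof.* Given $(e,a,a')$, we have $W=R\cos(\varphi-\varphi_0)$, where unconditionally $R^2\sim\chi^2_2$. This arcsine law has differential entropy $\log(\pi R/2)$ and second moment $R^2/2$. Its divergence from $\mathcal N(0,1)$ is

$$\tfrac12\log(2\pi)+R^2/4-\log(\pi R/2).$$

The mean is below one, since $\mathbb ER^2=2$ and $\mathbb E\log R=(\log2-0.577\ldots)/2>0$.

Given $\varphi$ as well, $Y$ is a shift of $\eta$. The expected squared length of the shift is $n\tau^2/(\rho^2-1)$. By (5), the covariance matrix of $\eta$ has eigenvalues at least $3/4$. By convexity, the expected divergence of $P_{Y\mid W,e,a,a'}$ from $P_\eta$ is at most $\frac23n\tau^2/(\rho^2-1)$. The chain rule completes the proof. □

**Proposition A.2.** *Fix $K\ge2$ disjoint pairs of coordinates in $\mathcal I$, and $K$ disjoint pairs in $\mathcal I^c$. Let $P_1$ and $P_0$ be the laws of $(e,W,Y)$ when $(a,a')$ is a uniformly chosen pair of coordinate vectors from the first and second collection, respectively. Then*

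$$\mathrm{TV}(P_0,P_1)\le\frac{4(I_0+1)}{\log K}+K^{-1/4}.$$

*Proof.* We use the soft covering argument of information theory (Han and Verdú, 1993). The marginal law of $(W,Y)$ is the same for every $\beta$ of norm $r$. Let $P_*$ be the product of this law and the law of $e$.

Fix one collection, and let $Q_k$ be the law for its $k$th pair. The divergence $\mathrm{KL}(Q_k\|P_*)$ is the mutual information between $e$ and $(W,Y)$. By Proposition A.1, it is at most $I_0$. The density $\Lambda_k=\mathrm dQ_k/\mathrm dP_*$ depends on $e$ only through the $k$th pair of coordinates. Hence, under $P_*$ and given $(W,Y)$, the $\Lambda_k$ are i.i.d. with mean one.

Split $\Lambda_k$ according to whether it exceeds $\sqrt K$. The lower part has conditional second moment at most $\sqrt K$. The upper part has mean $Q_1(\Lambda_1>\sqrt K)$. Therefore

$$\mathbb E_*\Big|\frac1K\sum_k\Lambda_k-1\Big|\le K^{-1/4}+2Q_1(\Lambda_1>\sqrt K).$$

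Since $-x\log x\le1$, we have $\mathbb E_{Q_1}(\log\Lambda_1)_+\le I_0+1$. Markov's inequality bounds the last probability by $2(I_0+1)/\log K$. Each of $\mathrm{TV}(P_0,P_*)$ and $\mathrm{TV}(P_1,P_*)$ is half of the displayed expectation. The triangle inequality gives the claim. □

### A.2 Proof of Main Results

*Proof of Theorem 1.* Take $\bar h=\infty$, so that $I_0=1$.

(a) Under $P_\beta$, almost surely $\rho^{-t}x_t\to Z$ and $\rho^{1-t}y_t\to\beta^\top Z$. If $\beta'\ne\beta$, then $(\beta-\beta')^\top Z\ne0$ almost surely. The event $\{\lim\rho^{1-t}y_t=\beta^\top\lim\rho^{-t}x_t\}$ thus has probability one under $P_\beta$ and zero under $P_{\beta'}$.

Now draw $\beta$ uniformly from the circle. Let $\beta^\circ$ be its reflection in the line spanned by $(Z_1,Z_2)$. Given $(e,\eta)$, reflection preserves the uniform law, so $(\beta^\circ,e,\eta)$ and $(\beta,e,\eta)$ have the same distribution. Also $\beta^{\circ\top}Z=\beta^\top Z$, so by (6) they generate the same infinite sample.

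The distance $\|\beta-\beta^\circ\|_2$ is $2r$ times the absolute sine of a uniform angle. It is at least $r$ with probability $2/3$. On that event, $\widehat\beta$ is at distance at least $r/2$ from one of the two points. By symmetry, $2\Pr(\|\widehat\beta-\beta\|_2\ge r/2)\ge2/3$. Consistency at every $\beta$ would contradict this bound by dominated convergence.

(b) In Proposition A.2, $P_0$ is a mixture of null models. The law $P_1$ is a mixture of models with $\|\beta_{\mathcal I}\|_\infty\ge r/\sqrt2$. Average power is at most $\alpha+\mathrm{TV}(P_0,P_1)$. □

*Proof of Theorem 2.* (b) Let $\bar h$ be the smallest integer with $\kappa^{\bar h}\le c_1a_n$. Then $r\ge(c_1\kappa a_n)^{2\gamma}$, $r\to0$, and $I_0\le1+c_1^2L/(\rho^2-1)$. We may take $\log K\ge\xi L/(2\nu)$ for large $n$. For small $c_1$ and large $n$, Proposition A.2 gives $\mathrm{TV}(P_0,P_1)\le\alpha'$. Conclude as in Theorem 1(b).

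(a) Put $k=s-1$. Choose $k$ disjoint blocks of size $B=\lfloor(p-1)/k\rfloor\ge\sqrt p/2$ in $\{2,\dots,p\}$. Consider the $B^k$ unit vectors with one entry $k^{-1/2}$ in each block. Each has inner product above $1/2$ with at most $2^kB^{k/2}$ of them. Greedy selection gives a subset $\mathcal A$ with pairwise inner products in $[0,1/2]$ and $\log|\mathcal A|\ge c_2sL$.

In (A.1), let $a$ be uniform on $\mathcal A$ and let $a'=\iota_1$. Let $\bar h$ be the smallest integer with $\kappa^{\bar h}\le c_1\sqrt s\,a_n$. Then $r\to0$ and $r\ge c_3(sL/n)^\gamma$.

As $a$ is independent of $e$, Proposition A.1 bounds the mutual information between $a$ and $(e,W,Y)$ by $I_0$. By Fano's inequality, for small $c_1$ and large $n$, every rule recovers $a$ with probability at most

$$(I_0+\log2)/\log|\mathcal A|\le1/6.$$

Consider the rule that maximizes $|\widetilde a^\top\widehat\beta|$ over $\widetilde a\in\mathcal A$. It succeeds whenever $|\cos\varphi|\ge1/2$ and $\|\widehat\beta-\beta\|_2<r/8$. The first event has probability $2/3$. Hence $\Pr(\|\widehat\beta-\beta\|_2\ge r/8)\ge1/2$. □

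## B Proofs for Section 3

*Proof of Lemma 1.* For $|\rho_j|\le1$,

$$\psi_\ell=\rho_j^\ell\,\mathbf 1\{\ell\ge0\}-\rho_j^{\ell-h}\,\mathbf 1\{\ell\ge h\}.$$

For $|\rho_j|>1$,

$$\psi_\ell=\rho_j^{\ell-h}\,\mathbf 1\{\ell<h\}-\rho_j^{\ell}\,\mathbf 1\{\ell<0\}.$$

Because $h$ is even, these sequences are summable and bounded by one, including at $\rho_j=\pm1$. They give the stated $\psi_0$.

For $z=\mathrm e^{\mathrm i\omega}$, we have $|1-\rho_jz|\ge|\sin\omega|$ and $|1-z^h|=2|\sin(h\omega/2)|\le h|\sin\omega|$. Thus $|\psi|\le h$.

Both $x_{j,t}-x_{j,t-h}$ and $z^{(h)}_{j,t}$ solve $a_t-\rho_ja_{t-1}=e_{j,t}-e_{j,t-h}$ for $t>h$. Their difference is therefore geometric. □

### B.1 Preparatory Propositions

Every choice of $(m,M)$ in the theorems has $q=O(L^3)$. Assumption 5 gives $|\rho_j|<1/\kappa$ and

$$sa_n\le n^{-\xi}\sqrt L,\qquad\sqrt s\,(sL/n)^\gamma\le n^{-\xi/2}\sqrt L. \tag{B.1}$$

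Say that a centered Gaussian series has *scale* $A$ if its covariance matrices have operator norm at most $A^2$. The series $e_j$, $u$, and $v$ have scale $O(1)$. By Lemma 1, $z_j^{(h)}$ has scale $O(q)$, and $\delta^\top z$ has scale $O(q\|\delta\|_2)$ for nonrandom $\delta$. We apply Lemma B.1 below to polynomially many such series, with a union bound.

Write $\|x_j\|^2=\sum_{t=1}^nx_{j,t-1}^2$ and $d_j=|1-|\rho_j||$.

**Proposition B.1.** *Under Assumptions 1–5:*

*(a) $nk\lesssim\|x_j\|^2$ for $k=1$ and for each positive integer $k\le M\wedge d_j^{-1}$.*

*(b) $|\widehat\rho_j-\rho_j|\,\|x_j\|\lesssim\sqrt L$, $\ \|\widehat e_j-e_j\|_\pi\lesssim a_n$, and $|\widehat D_j/D_j-1|\lesssim qa_n$.*

*(c) $|\widehat\Omega_{jk}-\langle e_j,e_k\rangle|\lesssim a_n^2$ and $\|\widehat\Omega-\Omega\|_\infty\lesssim a_n$.*

*Proof.* (a) We have

$$x_{j,t}-\rho_j^kx_{j,t-k}=\sum_{0\le i<k}\rho_j^ie_{j,t-i}.$$

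For the stated $k$, the right side has variance at least $ck$ and scale $O(k)$, and $|\rho_j|^k=O(1)$. By Lemma B.1, its squared $\pi$-norm is at least $ck-Ck^2a_n\ge ck/2$. The squared $\pi$-norm of the left side is at most $C\|x_j\|^2/N$.

(b) Let $\varpi_t\in[0,1]$ be nonrandom. In the filtration generated by $e$ alone, $T=\sum_t\varpi_tx_{k,t-1}e_{j,t}$ is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $C_0\|x_k\|^2$. The exponential martingale inequality gives

$$\Pr\big(|T|>y\|x_k\|,\ 2^i\le\|x_k\|^2\le2^{i+1}\big)\le2\exp\{-y^2/(4C_0)\}.$$

By (a) and Markov's inequality, $1\le\|x_k\|^2\le\mathrm e^{Cn}$ for all $k$ with probability tending to one. A union bound over $O(n)$ values of $i$ and over $j,k$ yields

$$\Big|\sum_t\varpi_tx_{k,t-1}e_{j,t}\Big|\lesssim\sqrt L\,\|x_k\|. \tag{B.2}$$

Taking $\varpi_t=1$ and $k=j$ proves the first claim. The second follows from $\widehat e_{j,t}-e_{j,t}=(\rho_j-\widehat\rho_j)x_{j,t-1}$. The third follows because $|\widehat\rho_j-\rho_j|\lesssim a_n$ and $\log(1\vee|\rho|)$ is 1-Lipschitz.

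(c) Taking $\varpi_t=N\pi_t$ in (B.2) gives $|\langle e_j,\widehat e_k-e_k\rangle|\lesssim L/N$. The product of two residual errors is $\lesssim a_n^2$ by (b). This proves the first claim, and Lemma B.1 gives the second. □

**Proposition B.2.** *Under Assumptions 1–5, $|\langle\widehat e_j-e_j,v\rangle|\lesssim a_n/\sqrt M$.*

*Proof.* Drop the index $j$. By Proposition B.1(b), it suffices to show

$$\Big|\sum_t\pi_tx_{t-1}v_t\Big|\lesssim\frac{\|x\|}{\sqrt{nM}}. \tag{B.3}$$

For $h\in\mathcal H$, summation by parts gives

$$\sum_t\pi_tx_{t-1}(u_{t+1}-u_{t+1-h})=\sum_t(\pi_{t-h}-\pi_t)x_{t-1-h}u_{t+1-h}-\sum_t\pi_t(x_{t-1}-x_{t-1-h})u_{t+1-h}.$$

The first sum on the right is $\lesssim qN^{-2}\sqrt n\,\|x\|$ in absolute value.

In the second sum, substitute Lemma 1. On the support of $\pi$, the geometric part is a random multiple of a nonrandom vector. Its Euclidean norm is $\lesssim\|x\|+q\sqrt n\lesssim q\|x\|$. A Gaussian tail bound in that one direction shows that it contributes $\lesssim q\sqrt L\,\|x\|/n$.

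By Lemma B.1, the stationary part is within $Cqa_n\lesssim q\sqrt L\,\|x\|/n$ of its mean $\chi_h$, where

$$|\chi_h|=|\mathbb E\,z^{(h)}_{t-1}u_{t+1-h}|\le C_0\sum_{i\ge0}\kappa^i|\psi_{h-2-i}|.$$

All terms except $\bar\chi=M^{-1}\sum_h|\chi_h|$ are negligible in (B.3). There are three cases for $\bar\chi$.

- If $|\rho|\le1$, let $k=\lfloor M\wedge d^{-1}\rfloor$. The formula for $\psi_\ell$ gives $\bar\chi\le Ck/M$. Proposition B.1(a) gives $\sqrt{nk}\lesssim\|x\|$.
- If $1<|\rho|\le1+1/M$, then $\bar\chi\le C$, and Proposition B.1(a) gives $\sqrt{nM}\lesssim\|x\|$.
- If $|\rho|>1+1/M$, then $\bar\chi\le C$. The variable $x_{n-1}$ is Gaussian with standard deviation at least $c(1+1/M)^{n-2}$. Hence $\|x\|\ge n$ outside an event of probability smaller than any power of $1/n$.

In every case $\bar\chi\lesssim\|x\|/\sqrt{nM}$, which proves (B.3). □

**Proposition B.3.** *Let $\delta=\beta^*-b$. Put $A_b=q\|\delta\|_1$ if $b\ne0$, and $A_0=q\|\beta^*\|_2$. Under Assumptions 1–5, simultaneously for all $b$ with $\|b\|_0\le s$,*

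$$\|\widehat g(b)-\widehat\Omega D\delta-\langle e,v\rangle\|_\infty\lesssim a_n\big(A_b+sa_n+M^{-1/2}\big), \tag{B.4}$$

$$\|\widetilde w(b)-v\|_\pi\lesssim A_b+\sqrt s\,a_n. \tag{B.5}$$

*Proof.* We first record

$$\|\delta^\top z\|_\pi\lesssim A_b,\qquad\|\mathsf H(\delta^\top z)\|_{\rm op}\lesssim Na_nA_b,$$

$$\|\langle e,\delta^\top z\rangle-\Omega D\delta\|_\infty+\|(\widehat\Omega-\Omega)D\delta\|_\infty\lesssim a_nA_b.$$

For $b\ne0$, these follow from (8), Lemma B.1, and Proposition B.1(c), applied coordinate by coordinate. For $b=0$, apply Lemma B.1 directly to $\beta^{*\top}z$ and $\beta^{*\top}De$, and use $a_n^2\|\beta^*\|_1\le a_n\|\beta^*\|_2$. With Proposition B.1(b), we obtain

$$\|\langle\widehat e,\delta^\top z\rangle-\widehat\Omega D\delta\|_\infty\lesssim a_nA_b. \tag{B.6}$$

Let $F$ be the truncated singular value decomposition of $\mathsf H(w(b))$ of rank $2s$, and put $E=\mathsf H(f)-F$. Then $E$ has rank at most $4s$. Since $\mathsf H(f)$ has rank at most $2s$, the optimality of $F$ and (7) give

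$$\|E\|_{\rm op}\le2\|\mathsf H(\delta^\top z+v)\|_{\rm op}\lesssim Na_n(1+A_b).$$

By construction, $\widetilde w(b)=\delta^\top z+v+\varepsilon$, where $\varepsilon$ consists of the antidiagonal averages of $E$. Therefore

$$\|\varepsilon\|_\pi\le N^{-1}\|E\|_F\lesssim\sqrt s\,a_n(1+A_b).$$

This proves (B.5). Duality of the operator and nuclear norms gives

$$|\langle e_j,\varepsilon\rangle|=N^{-2}|\mathrm{tr}\{\mathsf H(e_j)^\top E\}|\le N^{-2}\|\mathsf H(e_j)\|_{\rm op}\|E\|_*\lesssim sa_n^2(1+A_b).$$

The same bound holds for $|\langle\widehat e_j-e_j,\varepsilon\rangle|$ by the Cauchy–Schwarz inequality. Combining these bounds with (B.6), Proposition B.2, and $sa_n\le1$ proves (B.4). □

### B.2 Proof of Main Results

Write $\langle e,v\rangle=U+\mathbb E(e_tv_t)$. By Lemma B.1, $\|U\|_\infty\lesssim a_n$. By (8), $\|\mathbb E(e_tv_t)\|_2\le C\kappa^m\le C\sqrt s\,a_n$ for every choice of $m$ that we use. For $m=m(\epsilon)$,

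$$(1\vee|\rho_j|)^m=\kappa^{-m\{1-2\gamma(\rho_j)\}}\le\kappa^{-2}\epsilon^{-\{1-2\gamma(\rho_j)\}}. \tag{B.7}$$

*Proof of Theorem 3.* **The pilot.** In Step 1, $A_0=O(L)$. By (B.4) and Lemma B.2, the LASSO estimates $D\beta^*$ with Euclidean error $\lesssim L\sqrt s\,a_n$. Keeping the $s$ largest entries at most doubles this error. By (B.7) and Proposition B.1(b), $\delta=\beta^*-b$ satisfies

$$\|\delta\|_2\lesssim L(\sqrt s\,a_n)^{2\gamma}+La_n\lesssim L(sL/n)^\gamma.$$

Since $\delta$ is $2s$-sparse, (B.1) gives, in Steps 2–5,

$$A_b+sa_n\lesssim n^{-\xi/4}. \tag{B.8}$$

Proposition B.3 holds simultaneously in $b$, so it applies to this pilot.

**Part (a).** Put $\theta=D\delta$. By (B.4), (B.8), and Lemma B.2,

$$\|\widehat\theta-\theta\|_2\lesssim\sqrt s\,a_n,\qquad\|\widehat\theta-\theta\|_1\lesssim sa_n.$$

These bounds hold for all three choices of $(\epsilon,M)$. Now

$$\widehat\beta-\beta^*=\widehat D^{-1}(\widehat\theta-\theta)+(\widehat D^{-1}D-I_p)\delta.$$

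By (B.7), the first term has norm $\lesssim(\sqrt s\,a_n)^{2\gamma}$. The second has norm $\lesssim a_nA_b$. This proves (a).

**Part (b).** We have $\|\iota_j-\widehat\Omega\Theta_j\|_\infty\le C_0\|\widehat\Omega-\Omega\|_\infty\lesssim a_n$. Lemma B.2 gives $\|\widehat\Theta_j-\Theta_j\|_1\lesssim sa_n$. The first order condition gives $\|\iota_j-\widehat\Omega\widehat\Theta_j\|_\infty\le2C_\lambda a_n$. Consider the identity

$$\widetilde\theta_j-\theta_j=\widehat\Theta_j^\top\{\widehat g(b)-\widehat\Omega\theta\}+(\iota_j-\widehat\Omega\widehat\Theta_j)^\top(\widehat\theta-\theta).$$

The last term is $\lesssim sa_n^2$. When $\epsilon\le a_n$, replacing $\widehat\Theta_j$ by $\Theta_j$ in the first term also costs $\lesssim sa_n^2$. Finally, $\widehat D_j(\widetilde\beta_j-\beta_j^*)=\widetilde\theta_j-\theta_j+(D_j-\widehat D_j)\delta_j$. With (B.4), this yields

$$\big|\widehat D_j(\widetilde\beta_j-\beta_j^*)-\Theta_j^\top U\big|\lesssim\epsilon+a_n\big(M^{-1/2}+n^{-\xi/4}\big). \tag{B.9}$$

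For $\epsilon=a_n$ and $M=1$, we get $|\widetilde\beta_j-\beta_j^*|\lesssim a_n/D_j$. Apply (B.7). □

*Proof of Theorem 4.* **Linearization.** Let $\sigma_v^2=\mathbb Ev_t^2=\sigma^2(1+1/M)$. By (B.5), (B.8), and the bounds on $\widehat\Theta_j$,

$$\big|\|\widetilde w(b)\|_\pi-\sigma_v\big|+\|\widehat\Sigma-\Theta\|_\infty\lesssim n^{-\xi/4}. \tag{B.10}$$

Define $S_j=\sqrt{n_*}\,\Theta_j^\top U/(\sigma_v\sqrt{\Theta_{jj}})$. Then $\|S\|_\infty\lesssim\sqrt L$. For the present $(\epsilon,M)$, (B.9) and (B.10) give

$$\max_j\Big|\frac{\widetilde\beta_j-\beta_j^*}{\mathrm{se}_j}-S_j\Big|\lesssim\frac1L. \tag{B.11}$$

**Covariance.** Let $\Gamma$ be the correlation matrix of $\Theta$, and put $\zeta_{j,t}=\Theta_j^\top e_t/\sqrt{\Theta_{jj}}$. The Gaussian fourth moment formula gives

$$\mathrm{Cov}(S_j,S_k)=\Gamma_{jk}+\frac{n_*}{\sigma_v^2}\sum_{t,t'}\pi_t\pi_{t'}\,\mathbb E(\zeta_{j,t}v_{t'})\,\mathbb E(\zeta_{k,t'}v_t).$$

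Expand $v_{t'}$ and $v_t$ in terms $u_{t'+1-h}$ and $u_{t+1-h'}$, with $h,h'\in\{0\}\cup\mathcal H$. In each expansion the absolute weights sum to two. A product of covariances vanishes unless both $t-t'-1+h$ and $t'-t-1+h'$ are nonnegative. These integers sum to $h+h'-2$, so $h=h'=0$ contributes nothing. Otherwise the product is at most $C\kappa^{m-2}$, and at most $2q$ values of $t'$ contribute for each $t$. Hence

$$\|\mathrm{Cov}(S)-\Gamma\|_\infty\le Cq\kappa^m\le Cqa_n.$$

**Gaussian approximation.** We can write $S_j=V^\top B_jV-\mathrm{tr}B_j$, where $V$ is a standard Gaussian vector and $B_j$ is symmetric of rank at most $2n$. Since $\zeta_j$ and $v$ have bounded scale, $\|B_j\|_{\rm op}\le Cn^{-1/2}$.

Gaussian integration by parts verifies the hypothesis of Lemma B.3 with $T_{jk}=2V^\top B_jB_kV$. Its mean is $\mathrm{Cov}(S_j,S_k)$. Also $\|B_jB_k\|_F\le Cn^{-1/2}$, so (B.12) gives $\mathbb E\|T-\mathbb ET\|_\infty\le CL/\sqrt n$.

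Let $F_{\mathcal I}$ be the distribution function of $\|\mathcal N(0,\Gamma_{\mathcal I\mathcal I})\|_\infty$. By Lemma B.3, it uniformly approximates the distribution function of $\|S_{\mathcal I}\|_\infty$. It is also $C\sqrt L$-Lipschitz. By (B.11), it therefore uniformly approximates the distribution function of $\max_{j\in\mathcal I}|\widetilde\beta_j-\beta_j^*|/\mathrm{se}_j$.

Apply Lemma B.3 once more, given the data, to the vector $G$ in Step 5, with $T$ equal to its covariance. By (B.10), $F_{\mathcal I}(\mathrm{cv}_{\mathcal I}(\alpha))\to1-\alpha$ in probability. This proves the coverage statement. All bounds are uniform in $\mathcal I$ and over $\mathcal P$.

**Lengths.** We have $\mathrm{cv}_{\mathcal I}(\alpha)\le C\sqrt L$, so $|\mathrm{CI}_j|\lesssim a_n/D_j$. The first length bound follows from $D_j\ge M^{-1}(1\vee|\rho_j|)^{-m}$ and (B.7). The second follows from $D_j\ge(1\vee|\rho_j|)^{-q}$ and $q=O(L^3)$. □

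### B.3 Technical Lemmas

We use the standard inequality for a standard Gaussian vector $V$ and a square matrix $B$:

$$\Pr\big(|V^\top BV-\mathrm{tr}B|>C(\|B\|_F\sqrt y+\|B\|_{\rm op}y)\big)\le2\mathrm e^{-y}. \tag{B.12}$$

**Lemma B.1.** *Let $a,a'$ be jointly Gaussian series of scales $A,A'$, and let $0\le\varpi_t\le1/N$ be nonrandom. For every fixed $k$ there is $C$ such that, with probability at least $1-n^{-k}$,*

$$\Big|\sum_{t=1}^n\varpi_t(a_ta_t'-\mathbb Ea_ta_t')\Big|\le CAA'a_n,\qquad\|\mathsf H(a)\|_{\rm op}\le CANa_n.$$

*Proof.* By polarization, it suffices to treat weighted sums of squares of $a/A\pm a'/A'$. These are Gaussian quadratic forms with at most $n$ nonzero eigenvalues, each at most $4/N$. Apply (B.12).

Up to a permutation of columns, $\mathsf H(a)$ is a submatrix of a circulant matrix of order $2N-1$. The singular values of that matrix are the moduli of the discrete Fourier coefficients of $(a_q,\dots,a_{q+2N-2})$. Their real and imaginary parts are Gaussian with variance at most $nA^2$. A union bound proves the second claim. □

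**Lemma B.2.** *Let $\|\theta\|_0\le k$ and $50C_0k\|\widehat\Omega-\Omega\|_\infty\le1$. Suppose that $g-\widehat\Omega\theta=r_1+r_2$, with $\|r_1\|_\infty\le\lambda$ and $\|r_2\|_2\le\sqrt k\lambda$. Then every minimizer $\widehat\theta$ in the definition of $\mathrm{Lasso}(g,\lambda)$ satisfies*

$$\|\widehat\theta-\theta\|_2\le20C_0\sqrt k\lambda,\qquad\|\widehat\theta-\theta\|_1\le100C_0k\lambda.$$

*A minimizer exists if $r_2=0$ or if $g=\widehat g(b)$.*

*Proof.* If $r_2=0$, the penalty dominates the linear term $r_1$. If $g=\widehat g(b)$, the objective is a penalized sum of squares plus a constant. It is coercive in both cases.

Let $\Delta=\widehat\theta-\theta$, and let $J$ be the support of $\theta$. Comparing the objective at $\widehat\theta$ and $\theta$ gives

$$\tfrac12\Delta^\top\widehat\Omega\Delta\le\lambda\|\Delta\|_1+\sqrt k\lambda\|\Delta\|_2+2\lambda(2\|\Delta_J\|_1-\|\Delta\|_1)\le5\sqrt k\lambda\|\Delta\|_2-\lambda\|\Delta\|_1.$$

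Thus $\|\Delta\|_1\le5\sqrt k\|\Delta\|_2$. It follows that

$$\Delta^\top\widehat\Omega\Delta\ge\big(C_0^{-1}-25k\|\widehat\Omega-\Omega\|_\infty\big)\|\Delta\|_2^2\ge\|\Delta\|_2^2/(2C_0).$$

Both bounds follow. □

**Lemma B.3.** *Let $S$ be a centered random vector of dimension at most $p$. Suppose that a random matrix $T$ satisfies $\mathbb E\,S_j\phi(S)=\sum_k\mathbb E\,T_{jk}\partial_k\phi(S)$ for all $j$ and all smooth bounded $\phi$ with bounded derivatives. Let $\Gamma$ be a correlation matrix, and let $F$ be the distribution function of $\|\mathcal N(0,\Gamma)\|_\infty$. Then $F$ is $C\sqrt L$-Lipschitz, and*

$$\sup_x|\Pr(\|S\|_\infty\le x)-F(x)|\le CL^{2/3}\big(\mathbb E\|T-\Gamma\|_\infty\big)^{1/3}.$$

*Proof.* The Lipschitz bound is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1). The rest is the argument of Chernozhukov et al. (2015) and Koike (2019).

For $\varepsilon>0$, composing a smooth step function with the soft maximum gives a smooth $\phi$ such that

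$$\mathbf 1\{\|z\|_\infty\le x\}\le\phi(z)\le\mathbf 1\{\|z\|_\infty\le x+\varepsilon\},\qquad\sum_{j,k}|\partial_j\partial_k\phi|\le CL/\varepsilon^2.$$

Let $S'\sim\mathcal N(0,\Gamma)$ be independent of $(S,T)$, and put $S_t=\sqrt t\,S+\sqrt{1-t}\,S'$. Integration by parts gives

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\phi(S_t)=\frac12\sum_{j,k}\mathbb E\,(T_{jk}-\Gamma_{jk})\,\partial_j\partial_k\phi(S_t).$$

The distance in the statement is therefore at most $CL\varepsilon^{-2}\,\mathbb E\|T-\Gamma\|_\infty+C\varepsilon\sqrt L$. Optimizing over $\varepsilon$ completes the proof. □
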